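\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Cov}{\mathbb C}

\begin{document}

\title{The Cauchy--Schwarz inequality explains why mixed models for repeated measures need time-by-covariate interactions to keep up with ANCOVA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized trial that measures its outcome at several visits can be analyzed by ANCOVA at the last visit or by a mixed model for repeated measures (MMRM). Schuler showed that, with complete data, the model-based variance from MMRM is asymptotically at least that from ANCOVA, whether or not either model is correct, and that time-by-covariate interactions close the gap. His proof passes to the limit by M-estimation and then evaluates the information matrices. Here we obtain both conclusions from the Cauchy--Schwarz inequality and one test vector, working on a fixed dataset. The variance from MMRM is always at least $1-r^2$ times that from ANCOVA, where $r$ is the sample multiple correlation of treatment with the covariates. With interactions the two analyses coincide. The asymptotic comparison follows because randomization sends $r$ to zero. We also recover the limiting variances, and the same test vector bounds what MMRM can gain under dropout.
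\end{abstract}

\section{Introduction}

Trials with continuous outcomes commonly adjust for baseline covariates by linear regression (ANCOVA), which estimates the average treatment effect consistently even if the linear model is wrong \cite{YT,WOR}. When the outcome is also recorded at earlier visits, a standard alternative is to fit all visits jointly with a mixed model for repeated measures (MMRM) \cite{Mall}.

Using the extra visits can cost precision. Schuler \cite[Sections B.1.1--B.1.2]{Schuler} compared the model-based variances of the two estimators in trials without dropout, allowing any allocation ratio and arbitrary misspecification. His main result is that MMRM with one covariate slope shared by all visits is asymptotically no better than ANCOVA, while MMRM with a separate slope at each visit matches it. The proof invokes M-estimation for the limits of the fitted parameters, computes and inverts the population information matrix, and compares the limiting residuals. A further calculation with Kronecker products handles the interactions. Wang and Du \cite{WD} later studied the true sampling variances through influence functions, in a broader setting with data missing completely at random. For two equally allocated arms they showed that the model with interactions is at least as precise as the other two.

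This paper gives a shorter proof of Schuler's result. The reciprocal of a model-based variance is the minimum of a quadratic form, so any test value bounds the variance from below. We test with the last column of the fitted covariance matrix. That column cancels the inverse covariance in both the quadratic form and the score equation, leaving only the last visit. We never compute the information matrix, and the comparison does not require any fitted parameter to converge.

The ingredients are old. We keep Schuler's observation that ANCOVA minimizes the squared residuals at the last visit. Bounding a variance along one well-chosen direction is the idea behind Stein's least favorable submodels \cite{Stein}. That joint and separate least squares agree when all equations have the same regressors is classical \cite{Zellner,Kruskal}, and we reprove it in a line. To evaluate the limits we use the covariance adjustment that Rao and Khatri developed for growth curves \cite{Rao,Khatri}. Our contribution is the finite-sample comparison and the proof it affords.

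\section{Estimators}
\label{sec:estimators}

\paragraph{Notation}
Subject $i=1,\dots,n$ has covariates $X_i\in\mathbb R^K$, treatment $W_i\in\{0,1\}$ and outcomes $Y_i\in\mathbb R^J$. Outcomes are fully observed until section \ref{sec:dropout}. We assume that the matrix with rows $(1,W_i,X_i^\top)$ has full column rank, and write $r^2$ for the sample $R^2$ from regressing $W$ on $(1,X)$.

By a \emph{randomized trial} we mean that subjects are IID, that $Y=Y^{(W)}$ for potential outcomes $Y^{(0)},Y^{(1)}$, and that $W$ is independent of $(X,Y^{(0)},Y^{(1)})$. We require $\pi_w=P(W=w)>0$ for $w=0,1$ and a finite, nonsingular $V=\V[X]$. The target is $\tau^*=\E[Y^{(1)}_J-Y^{(0)}_J]$. Covariances are denoted by $\Cov$.

\paragraph{ANCOVA}
This is the least-squares regression of $Y_{i,J}$ on $(1,W_i,X_i)$. It is also what either model below becomes when only the last visit is supplied.

\paragraph{MMRM: a shared slope}
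The working model is $Y_i\mid X_i,W_i\sim\mathcal N(\mu_i(\theta),\Sigma)$, with $\Sigma$ an arbitrary positive definite matrix, $\theta=(\alpha,\beta,\tau)$ and
\[
\mu_{i,j}(\theta)=\alpha_j+X_i^\top\beta+W_i\tau_j .
\]

\paragraph{MMRM$\otimes$: a slope for each visit}
The model is the same except that
\[
\mu_{i,j}(\theta)=\alpha_j+X_i^\top\beta_j+W_i\tau_j .
\]

In each case a \emph{fit} is a solution $(\hat\theta,\hat\Sigma)$ of the Gaussian score equations with $\hat\Sigma$ positive definite. With residuals $R_i=Y_i-\mu_i(\hat\theta)$, and since $\mu_i$ is linear in $\theta$, these equations read
\begin{equation}
\label{eq:score}
\sum_i\mu_i(\theta)^\top\hat\Sigma^{-1}R_i=0\quad\text{for every }\theta,
\qquad
\hat\Sigma=\frac1n\sum_iR_iR_i^\top .
\end{equation}
The estimated Fisher information $H$ is the matrix of the positive definite form $\theta\mapsto\sum_i\mu_i(\theta)^\top\hat\Sigma^{-1}\mu_i(\theta)$. The \emph{model-based variance} $\hat v$ is the diagonal entry of $H^{-1}$ belonging to $\tau_J$. We write $\hat\tau$ for the estimate of $\tau_J$ and $\hat s=n^{-1}\sum_iR_{i,J}^2$ for the mean squared residual at the last visit. Subscripts $A$, $M$ and $\otimes$ identify the three estimators.

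\section{Efficiency}

\subsection{Theory}

Our first statement is a finite-sample form of Schuler's comparison. It assumes nothing about how the outcomes were generated.

\begin{theorem}
\label{thm:main}
For every complete dataset and any fits of the three models:
\begin{enumerate}
\item[(a)] $\displaystyle 1-r^2\;\le\;(1-r^2)\frac{\hat s_M}{\hat s_A}\;\le\;\frac{\hat v_M}{\hat v_A}\;\le\;\frac{\hat s_M}{\hat s_A}$;
\item[(b)] $\hat\tau_\otimes=\hat\tau_A$ and $\hat v_\otimes=\hat v_A$.
\end{enumerate}
In a randomized trial, therefore, $\liminf_n\hat v_M/\hat v_A\ge1$ almost surely.
\end{theorem}

The proof runs from the start of the appendix through section \ref{sec:with}. The two parts differ in one respect. MMRM lets us multiply the test vector by any affine function of $W$, whereas MMRM$\otimes$ allows any affine function of $(W,X)$.

We can also say what the limits are. Let $D=(Y_j-Y_J)_{j<J}$ be the vector of within-subject differences. Let $\beta_M$ be the coefficient of $X$ in the population least-squares regression of $Y_J$ on $(1,W,X,D)$, and let $\beta_A=V^{-1}\Cov[X,Y_J]$ be the coefficient when $D$ is left out. For a slope $b$ define
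\[
s_w(b)=\V\big[Y_J^{(w)}-X^\top b\big],\qquad
v(b)=\frac{s_0(b)}{\pi_1}+\frac{s_1(b)}{\pi_0},\qquad
u(b)=\frac{s_0(b)}{\pi_0}+\frac{s_1(b)}{\pi_1}.
\]

\begin{corollary}
\label{cor:limits}
Consider a randomized trial in which $(W,X,Y)$ has a finite, nonsingular covariance matrix. Almost surely the maximum likelihood fits exist for large $n$, $n\hat v_A\to v(\beta_A)$ and $n\hat v_M\to v(\beta_M)$. The gap is
\begin{equation}
\label{eq:gap}
v(\beta_M)-v(\beta_A)=\frac{(\beta_M-\beta_A)^\top V(\beta_M-\beta_A)}{\pi_0\pi_1}.
\end{equation}
It vanishes if $\Cov[X,Y_j]$ is the same for all $j$, as it is when the MMRM model is correct.

Moreover $\sqrt n(\hat\tau-\tau^*)$ converges in law to $\mathcal N(0,u(\beta_A))$ for ANCOVA and to $\mathcal N(0,u(\beta_M))$ for MMRM. If $\pi_0=\pi_1$, or if $\Cov[X,Y_J^{(0)}]=\Cov[X,Y_J^{(1)}]$, then $u(\beta_M)-u(\beta_A)$ also equals \eqref{eq:gap}.
\end{corollary}

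The proof is in section \ref{sec:limits}. The nonsingularity condition says that the limiting residual covariance of MMRM$\otimes$ is invertible, which \cite{Schuler} also uses. The formula $u$ is standard in the theory of covariate adjustment \cite{YT,Ye}, and Bartlett \cite{Bartlett} contrasted $u$ with $v$ for ANCOVA.

\subsection{Example}

The discussion in \cite{Schuler} suggests that the true sampling variances are ordered like the model-based ones. Corollary \ref{cor:limits} confirms this under equal allocation. In general the ordering can fail, as Wang and Du note \cite[Section 5.3]{WD}. Here is an instance with complete data.

Let $\pi_1=3/4$, let $X,\epsilon_1,\epsilon_2$ be independent standard normals, and put
\[
Y_1=X/2+\epsilon_1,\qquad Y_2=4WX+\epsilon_2 .
\]
Then $\beta_A=3$. The variable $Y_2-X+\frac45D=\frac15\{(4W-3)X+4\epsilon_1+\epsilon_2\}$ is orthogonal to $1$, $W$, $X$ and $D=(\frac12-4W)X+\epsilon_1-\epsilon_2$, so $\beta_M=1$. From $s_0(b)=1+b^2$ and $s_1(b)=1+(4-b)^2$ we get:
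\begin{center}
\begin{tabular}{lcc}
\toprule
& model-based limit $v$ & true asymptotic variance $u$\\
\midrule
ANCOVA and MMRM$\otimes$ & $64/3$ & $128/3$\\
MMRM & $128/3$ & $64/3$\\
\bottomrule
\end{tabular}
\end{center}
A theorem that covers every allocation ratio and every distribution must therefore concern model-based variances, as both Schuler's and theorem \ref{thm:main} do.

\section{Sensitivity to dropout}
\label{sec:dropout}

Schuler draws two further theoretical conclusions, both about dropout. We prove them here, although the results above do not depend on them. Let subject $i$ be observed at visits $j\le T_i$, and let $\mathcal C$ be the set of the $m$ subjects with $T_i=J$. ANCOVA now uses only $\mathcal C$, on which we assume that $(1,W,X)$ has full rank. The mixed models maximize the Gaussian likelihood of all observed outcomes.

The first conclusion, argued by continuity in \cite{Schuler}, is that any advantage of MMRM disappears as dropout becomes rare. Our test vector gives an explicit bound (section \ref{sec:rare}).

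\begin{proposition}
\label{prop:rare}
Let $U_i$, $i\in\mathcal C$, be the residuals from regressing $W$ on $(1,X)$ within $\mathcal C$, and let $\bar W$ be the mean of $W$ over all $n$ subjects. For every dataset on which the fits exist,
\[
\frac{\hat v_M}{\hat v_A}\ge\frac mn\cdot\frac{\sum_{i\in\mathcal C}U_i^2}{\sum_{i=1}^n(W_i-\bar W)^2}.
\]
\end{proposition}

Put $F=(1,W,X^\top)^\top$ and $G=\E[1(T=J)FF^\top]$. In a randomized trial with $G$ nonsingular, the bound converges to a continuous function of $G$ that equals $1$ at $G=\E[FF^\top]$. For a fixed law of $(W,X)$, this limit therefore tends to $1$ as $P(T=J)\to1$, whatever the dropout mechanism.

The second conclusion is a standard consistency statement, proved in section \ref{sec:bias}.

\begin{proposition}
\label{prop:bias}
In a randomized trial, suppose that $G$ is nonsingular and that $T$ is independent of $Y$ given $(X,W)$. Then each of the three estimators is consistent for $\tau^*$ when its own working model is correct.
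\end{proposition}

The MMRM model implies the MMRM$\otimes$ model, which implies the ANCOVA model. Sharing the slope thus makes this guarantee harder to obtain.

\section{Discussion}

With complete data, the model-based variances of the three estimators are determined by their residuals at the last visit, up to a factor between $1-r^2$ and $1$. ANCOVA makes those residuals as small as possible, and MMRM$\otimes$ reproduces them. Randomization serves only to make $r$ small. The asymptotic conclusion of theorem \ref{thm:main} therefore holds for any sequence of datasets with $r\to0$, including those with dependent assignments, heavy-tailed outcomes or a growing number of visits.

Like \cite{Schuler}, we have treated maximum likelihood with an unstructured covariance. We make no finite-sample claim about restricted maximum likelihood or small-sample corrections to the standard error. Nor have we revisited the simulations in \cite{Schuler}, which examine power and type I error when dropout is substantial.

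\appendix

\section{Additional notation and setup}

Let $\tilde W_i=W_i-\bar W$, and let $U_i$ be the residuals from regressing $W$ on $(1,X)$. Writing $\|f\|^2=\sum_if_i^2$, the definition of $r^2$ is
\[
\|U\|^2=(1-r^2)\|\tilde W\|^2 .
\]
Let $e_k$ be the $k$th coordinate vector. For a positive definite matrix $S$, the Cauchy--Schwarz inequality applied to $S^{1/2}e_k$ and $S^{-1/2}y$ gives
\begin{equation}
\label{eq:cs}
y^\top S^{-1}y\ge y_k^2/S_{kk},\qquad\text{with equality when $y$ is a multiple of $Se_k$.}
\end{equation}

\section{Maximum likelihood}

Fix a fit of any of the three models to complete data, and note that $\hat\Sigma_{JJ}=\hat s$. Taking $S=H^{-1}$ in \eqref{eq:cs} gives
\begin{equation}
\label{eq:min}
\frac1{\hat v}=\min_{\theta:\ \tau_J=1}\ \sum_i\mu_i(\theta)^\top\hat\Sigma^{-1}\mu_i(\theta).
\end{equation}
When $\tau_J=1$, the last coordinate $\mu_{i,J}(\theta)$ is $W_i$ plus an affine function of $X_i$, so $\sum_i\mu_{i,J}(\theta)^2\ge\|U\|^2$. Applying \eqref{eq:cs} with $S=\hat\Sigma$ to each term of \eqref{eq:min} now yields
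\begin{equation}
\label{eq:upper}
\hat v\le\hat s/\|U\|^2 .
\end{equation}
Our test vector is $a=\hat\Sigma e_J/\hat s$. It satisfies
\begin{equation}
\label{eq:a}
a_J=1,\qquad a^\top\hat\Sigma^{-1}y=y_J/\hat s\quad\text{for all }y .
\end{equation}

\subsection{Efficiency}

\subsubsection{A shared slope cannot beat ANCOVA by more than the factor $1-r^2$.}
\label{sec:without}

\begin{proof}[Proof of theorem \ref{thm:main}(a)]
MMRM contains the mean $\mu_i=\tilde W_ia$, with $\alpha=-\bar Wa$, $\beta=0$ and $\tau=a$. Substituting it in \eqref{eq:min} and using \eqref{eq:a} gives
\[
\hat v_M\ge\hat s_M/\|\tilde W\|^2=(1-r^2)\,\hat s_M/\|U\|^2 .
\]
For ANCOVA, \eqref{eq:min} says that $\hat v_A=\hat s_A/\|U\|^2$. Together with \eqref{eq:upper}, this proves the last two inequalities. The first holds because $\mu_{i,J}(\hat\theta_M)$ is an affine function of $(W_i,X_i)$, and ANCOVA has the smallest squared error among all such functions.

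In a randomized trial the sample covariance of $W$ and $X$ tends to zero almost surely, while their sample variances tend to $\pi_0\pi_1$ and $V$. Hence $r\to0$, which gives the asymptotic assertion.
\end{proof}

\subsubsection{Separate slopes reproduce ANCOVA exactly.}
\label{sec:with}

\begin{proof}[Proof of theorem \ref{thm:main}(b)]
MMRM$\otimes$ contains the mean $\mu_i=f_ia$ for every affine function $f_i=f(W_i,X_i)$. By \eqref{eq:a}, the score equation \eqref{eq:score} for this mean is
\begin{equation}
\label{eq:normal}
\sum_if_iR_{i,J}=0 .
\end{equation}
These are the normal equations of ANCOVA, so $\hat\tau_\otimes=\hat\tau_A$ and $\hat s_\otimes=\hat s_A$. Substituting $\mu_i=U_ia$ in \eqref{eq:min} shows that \eqref{eq:upper} is an equality. Thus $\hat v_\otimes=\hat s_A/\|U\|^2=\hat v_A$.
\end{proof}

\subsubsection{The limits come from ordinary regressions.}
\label{sec:limits}

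\begin{proof}[Proof of corollary \ref{cor:limits}]
The shared term $X^\top\beta$ cancels from $D$. As in \cite{Rao,Khatri}, we may therefore write the MMRM model, conditionally on $(X,W)$, as
\[
D\sim\mathcal N(\alpha'+W\tau',\Gamma),\qquad
Y_J\mid D\sim\mathcal N(c_0+c_1W+X^\top\beta+D^\top\lambda,\ \sigma^2).
\]
Here $\alpha'_j=\alpha_j-\alpha_J$, $\tau'_j=\tau_j-\tau_J$, $c_0=\alpha_J-\lambda^\top\alpha'$ and $c_1=\tau_J-\lambda^\top\tau'$. Positive definite matrices $\Sigma$ correspond one-to-one to triples $(\Gamma,\lambda,\sigma^2)$ with $\Gamma$ positive definite and $\sigma^2>0$. The likelihood thus splits into a two-sample normal model and an ordinary regression whose parameters vary independently. Both factors have unique maxima once the sample covariance of $(W,X,Y)$ is nonsingular, as do the unrestricted regressions ANCOVA and MMRM$\otimes$. In particular, $\hat\beta_M$ is the least-squares coefficient of $X$ in the regression of $Y_J$ on $(1,W,X,D)$. The law of large numbers gives $\hat\beta_M\to\beta_M$, and likewise $\hat\beta_A\to\beta_A$.

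Take either ANCOVA or MMRM, and let $b$ be the limit of its slope $\hat\beta$. Both models contain the means $a$ and $W_ia$, so \eqref{eq:normal} holds for $f_i=1$ and $f_i=W_i$. The residuals $R_{i,J}$ are therefore the values $Y_{i,J}-X_i^\top\hat\beta$ centered within arms, and $\hat\tau$ is the difference between the arm means of these values. It follows that
\[
\hat s\to\pi_0s_0(b)+\pi_1s_1(b)=\text{const}-2b^\top\Cov[X,Y_J]+b^\top Vb ,
\]
where the equality uses the independence of $W$ and $(X,Y^{(0)},Y^{(1)})$. Since $\hat v_A=\hat s_A/\|U\|^2$, $\|U\|^2/n\to\pi_0\pi_1$ and $r\to0$, theorem \ref{thm:main}(a) gives $n\hat v\to v(b)$. Completing the square gives \eqref{eq:gap}. If $\Cov[X,Y_j]$ does not depend on $j$, then $X$ is uncorrelated with $(W,D)$, and so $\beta_M=\beta_A$.

The arm means of $X$ differ by $O_p(n^{-1/2})$, so replacing $\hat\beta$ by $b$ changes $\hat\tau$ by $o_p(n^{-1/2})$. The central limit theorem for a difference of two means then gives the limit $\mathcal N(0,u(b))$. Finally,
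\[
u(b)-v(b)=(\pi_1^{-1}-\pi_0^{-1})\{s_1(b)-s_0(b)\},
\]
which does not depend on $b$ under either of the stated conditions.
\end{proof}

\subsection{Dropout}

\subsubsection{Rare dropout leaves little to gain.}
\label{sec:rare}

Let $\Omega_i$ be the inverse of the block of $\hat\Sigma$ for the visits observed on subject $i$, padded with zeros to size $J\times J$. With dropout, $\Omega_i$ takes the place of $\hat\Sigma^{-1}$ in the information and hence in \eqref{eq:min}. The score equation for $\Sigma$ becomes $\sum_i\Omega_iR_iR_i^\top\Omega_i=\sum_i\Omega_i$, which involves only observed residuals.

\begin{proof}[Proof of proposition \ref{prop:rare}]
Take the MMRM fit and put $c=\hat\Sigma e_J$. Then $c^\top\Omega_ic\le\hat\Sigma_{JJ}$, because the difference is the fitted conditional variance of $Y_{i,J}$ given the observed visits. The test mean $\mu_i=\tilde W_ic/\hat\Sigma_{JJ}$ therefore gives $\hat v_M\ge\hat\Sigma_{JJ}/\|\tilde W\|^2$. For $i\in\mathcal C$ we have $c^\top\Omega_iR_i=R_{i,J}$. Hence, with $\hat s_A$ now averaged over $\mathcal C$,
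\[
m\hat s_A\le\sum_{i\in\mathcal C}R_{i,J}^2\le\sum_i(c^\top\Omega_iR_i)^2=\sum_ic^\top\Omega_ic\le n\hat\Sigma_{JJ}.
\]
Combine these two bounds with $\hat v_A=\hat s_A/\sum_{i\in\mathcal C}U_i^2$.
\end{proof}

The estimating equations in \cite{Schuler} use available pairs of residuals for $\hat\Sigma$, so that $m\hat\Sigma_{JJ}=\sum_{i\in\mathcal C}R_{i,J}^2$. For that version $\hat\Sigma_{JJ}\ge\hat s_A$ directly, and the proposition holds even without the factor $m/n$.

\subsubsection{A correct model remains consistent.}
\label{sec:bias}

\begin{proof}[Proof of proposition \ref{prop:bias}]
Under any of the three models the true coefficient $\tau_J$ equals $\tau^*$. Selection on $T$ does not change the law of $Y$ given $(X,W)$. A correct ANCOVA model thus remains correct within $\mathcal C$, and least squares is consistent because $G$ is nonsingular.

For MMRM$\otimes$ we use Anderson's factorization \cite{Anderson}; see also \cite{Tang}. The model says that $Y_j\mid F_j\sim\mathcal N(F_j^\top\gamma_j,\sigma_j^2)$, where $F_j=(1,W,X^\top,Y_1,\dots,Y_{j-1})^\top$. The parameters $(\gamma_j,\sigma_j^2)$ vary freely and determine $(\theta,\Sigma)$ continuously. The likelihood is the product of these $J$ regressions, the $j$th taken over the $n_j$ subjects with $T\ge j$. Suppose the model is correct. Then each regression is correct on its own subjects, and its average Gram matrix $\hat G_j$ has a nonsingular limit because $G$ and $\Sigma$ are nonsingular. The maximizers $(\hat\gamma_j,\hat\sigma_j^2)$ are least-squares estimates and are consistent.

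Now suppose that the smaller MMRM model is correct. At any parameter value, twice the amount by which the log-likelihood falls below its MMRM$\otimes$ maximum is
\[
\sum_jn_j\left\{h\!\left(\frac{\hat\sigma_j^2}{\sigma_j^2}\right)+\frac{(\gamma_j-\hat\gamma_j)^\top\hat G_j(\gamma_j-\hat\gamma_j)}{\sigma_j^2}\right\},
\qquad h(x)=x-1-\log x\ge0 .
\]
This is $o(n)$ at the true parameter, and hence also at the MMRM maximizer. Each $n_j/n$ has a positive limit, so at that maximizer both terms in braces tend to zero. The first forces $\hat\sigma_j^2/\sigma_j^2\to1$, and the second then forces $\gamma_j-\hat\gamma_j\to0$. Thus MMRM has the same limit as MMRM$\otimes$.
\end{proof}

\end{document}
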